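# Online Kernel Learning in Nearly Input-Sparsity Time at Any Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Parametric Kernel Learning (NPKL) fits a positive semi-definite (PSD) matrix to pairwise constraints. The online algorithms that need the fewest constraints spend a matrix factorization, or a pass over the accumulated data, on each update. We show that this cost can be avoided when the constraint sequence is arbitrary but fixed in advance.

Our algorithm, **CascadeNPKL**, learns a $d\times d$ PSD matrix from $m$ normalized convex Lipschitz losses. Each loss examines the matrix along a constant number of vectors of norm at most one. For an accuracy parameter $\varepsilon$, the expected regret is
$$O\big(1+\varepsilon m+\varepsilon^{-1}\operatorname{tr}(W)\log(dm/\varepsilon)\big)$$
against every PSD matrix $W$ whose quadratic form is at most one on those vectors. With $\varepsilon$ tuned, this is optimal up to a logarithmic factor. A round takes $O(\varepsilon^{-8}\log^3(dm/\varepsilon))$ arithmetic operations per nonzero input entry, whatever the trace or rank of $W$.

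For Laplacian-regularized NPKL on any connected graph, the cost per constraint is polylogarithmic at fixed $\varepsilon$, after nearly linear preprocessing. We also obtain mistake bounds linear in the trace. Under the online matrix-vector conjecture, a polynomial dependence of the running time on $1/\varepsilon$ is necessary.

**Keywords:** non-parametric kernel learning, online semi-definite programming, pairwise constraints, regret, graph Laplacian

## 1. Introduction

A kernel method can only be as good as its kernel, and the available supervision is often a list of pairs marked "must-link" or "cannot-link". Non-Parametric Kernel Learning (Hoi et al., 2007) uses such pairs to learn the whole kernel matrix, with a graph Laplacian as the regularizer. The result is a semi-definite program. Zhuang, Tsang and Hoi (2011) made this approach much cheaper with SimpleNPKL, which replaces the interior-point solver by one sparse eigendecomposition per iteration. They also proposed discarding constraints to save time.

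Their work leads to a basic question. *Can a kernel be learned from nearly as few constraints as is statistically possible, while spending little more time on each constraint than it takes to read it?*

Each requirement can be met separately. Consider the kernel $yy^\top$ of a two-class labeling $y\in\{\pm1\}^N$. Gradient descent on individual entries takes constant time per constraint, but needs on the order of $N^2$ constraints. Matrix multiplicative weights needs only $O(N\log N)$ constraints at fixed accuracy (Hazan et al., 2012), but computes a matrix exponential after each one.

We meet both requirements at every fixed accuracy, for every constraint sequence that does not depend on the learner's random choices. Our contributions are as follows.

1. We give an online PSD matrix learner for general features and convex Lipschitz losses (Theorem 1). It matches the regret of matrix multiplicative weights up to logarithmic factors. Its time per round is the number of nonzero input entries times a polynomial in $1/\varepsilon$ and a logarithm. It maintains an explicit low-rank factor and computes no eigenvector.

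2. We show that the Laplacian regularizer of any connected graph can be replaced, at a polylogarithmic loss, by features with $O(\log N)$ nonzeros. This gives NPKL in polylogarithmic time per constraint at fixed accuracy (Theorem 7).

3. We derive mistake bounds of order $\operatorname{tr}(W)/\gamma^2$ at margin $\gamma$, up to logarithms, with running time polynomial in $1/\gamma$ (Theorem 8). For similarity prediction on graphs, this combines the near-optimal mistake bound and the polylogarithmic time that Gentile et al. (2013) obtained with two different algorithms.

4. We show that the regret cannot be improved beyond logarithmic factors. Under the online matrix-vector conjecture, the time must also grow polynomially with $1/\varepsilon$ (Propositions 10 and 11).

All upper bounds hold in expectation. The factor $\varepsilon^{-8}$ is large, and we make no claim about practical speed.

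Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 presents and analyzes the algorithm. Section 5 implements it on graphs, Section 6 gives applications, Section 7 proves the lower bounds, and Section 8 concludes.

## 2. Background Review and Related Work

### 2.1 Notations

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Vector norms are Euclidean. The number of nonzero entries of $X$ is $\operatorname{nnz}(X)$, and $(a)_+=\max(a,0)$. Running times count real arithmetic operations and random samples.

### 2.2 Online Kernel and Matrix Learning

Matrix exponentiated gradient (Tsuda et al., 2005) and Matrix Winnow (Warmuth, 2007) have guarantees governed by the trace of the target. Hazan et al. (2012) showed that, for entry prediction, trace $\tau$ and a bounded diagonal give regret $O(\sqrt{\tau m\log d})$. Herbster et al. (2020) extended this approach to graph and kernel side information. Log-determinant regularizers remove logarithmic factors (Christiano, 2014; Liu et al., 2020). All these methods maintain a dense matrix.

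Gentile et al. (2013) studied must-link prediction on a graph. Their Matrix Winnow has a mistake bound nearly linear in the cut size and takes cubic time per update. Their Perceptron takes polylogarithmic time, but its bound is quadratic in the cut size.

### 2.3 Optimization Aspects

Random projections speed up matrix exponentials (Arora and Kale, 2007; Allen-Zhu and Li, 2017; Carmon et al., 2019). These methods still multiply by the sum of all past gradients in every round.

Garber (2019) asked whether linear-memory updates such as Oja's rule can have low adversarial regret. The recent preprint *Nearly Optimal Online PCA with Linear Memory* (2026) achieves this for linear gains fixed in advance, using a random step size. Kernel learning presents two further difficulties:

- Rescaling a $\sqrt m$ regret bound from trace one to trace $\tau$ gives $\tau\sqrt m$, whereas we need $\sqrt{\tau m}$.
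- The gradient of a nonlinear loss depends on the learner's own randomness, even when the data do not.

Our proof borrows three ideas. The first is the energy inequality for least-mean-squares (LMS) filters (Hassibi et al., 1996). The second is complex interpolation of non-commuting products, as in Sutter et al. (2017). The third is the use of independent sketches to control adaptivity (Ben-Eliezer et al., 2020).

The new ingredient is a cascade of LMS filters. It limits both the degree of the product and the number of sketches to $O(\varepsilon^{-2})$ times a logarithm.

## 3. A Framework of Online Kernel Learning from Pairwise Constraints

### 3.1 Side Information and Regularization

There are $N$ points and $m$ constraints $(i_t,j_t,y_t)$. The label is $y_t=1$ for a must-link and $y_t=-1$ for a cannot-link. Given a graph Laplacian $L$ and a loss $\ell$, the NPKL objective is
$$
\operatorname{tr}(LK)+C\sum_{t=1}^m \ell(y_tK_{i_tj_t}),\qquad K\succeq0. \tag{1}
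$$
An online learner is charged for each constraint before it trains on it. We compare its total loss with the regularized loss of the best kernel in hindsight.

### 3.2 General Formulation

In round $t=1,\dots,m$, the learner holds a $d\times d$ matrix $\widehat W_t\succeq0$. It receives a *probe* $X_t\in\mathbb R^{d\times r}$ and a loss $f_t$ on symmetric $r\times r$ matrices, and it pays $f_t(X_t^\top\widehat W_tX_t)$. We assume:

- **(A1)** $\|X_t\|\le1$.
- **(A2)** $f_t$ is convex and nonnegative, $f_t(0)\le1$, and its subgradients have operator norm at most one. Subgradients are supplied by a fixed measurable rule.
- **(A3)** The sequence $(X_t,f_t)$ is fixed before the learner draws its randomness.

The horizon $m$ is known. An upper bound suffices, since a sequence can be padded with zeros.

Pairwise constraints are the case $r=2$. Suppose point $i$ has a feature vector $x_i$ with $\|x_i\|\le1$, and let $K_{ij}=x_i^\top Wx_j$. Put
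$$
X_t=\tfrac1{\sqrt2}\,[x_{i_t},\,x_{j_t}],\qquad f_t(A)=\ell(2y_tA_{12}). \tag{2}
$$
Then (A1) and (A2) hold whenever $\ell:\mathbb R\to[0,\infty)$ is convex and 1-Lipschitz with $\ell(0)\le1$. The hinge loss is an example. Moreover,
$$\operatorname{tr}(X_t^\top WX_t)=\tfrac12(K_{i_ti_t}+K_{j_tj_t}).$$

## 4. CascadeNPKL

### 4.1 The Algorithm

For $0<\varepsilon\le1$, set
$$
\Lambda=2\ln\frac{27(d+rm)}{\varepsilon^2},\quad
\Delta=\Big\lceil\frac{8\Lambda}{\varepsilon^2}\Big\rceil,\quad
q=\Big\lceil\frac{8r}{\varepsilon^2}\Big\rceil,\quad
\mu=\frac\varepsilon4,\quad
\sigma^2=\frac{\mu}{d+rm}.
$$
The algorithm stores matrices $M_k^j[s]\in\mathbb R^{d\times q}$. They are indexed by a *layer* $k\in\{1,\dots,\Delta\}$, a *sketch* $j\in\{1,\dots,\Delta\}$, and an integer $s$ with $|s|\le\Delta$. Arrays are zero outside this range. The hypothesis is kept in the factored form
$$
\widehat W_t=\frac1\Delta\sum_{k}\sum_s M_k^k[s]\,M_k^k[s]^\top, \tag{3}
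$$
using the values at the start of round $t$.

**Algorithm 1: CascadeNPKL**

Fill every $M_k^j[0]$ with independent $\mathcal N(0,\sigma^2/q)$ entries, and set the other arrays to zero. In round $t$, perform each of the following steps for all $j,k,s$.

1. *Read.* Set $a_k^j[s]=X_t^\top M_k^j[s]$ and $\widehat A_{t,k}=\sum_s a_k^k[s]\,a_k^k[s]^\top$. Predict $\Delta^{-1}\sum_k\widehat A_{t,k}$, which equals $X_t^\top\widehat W_tX_t$.

2. *Differentiate.* Take $H_{t,k}\in\partial f_t(\widehat A_{t,k})$ and set $G_{t,k}=-\frac12(H_{t,k}+\varepsilon I)$.

3. *Inject.* Fill $b_0^j[0]\in\mathbb R^{r\times q}$ with fresh $\mathcal N(0,\sigma^2/q)$ entries. Set $b_0^j[s]=0$ for $s\ne0$.

4. *Transform.* Set
$$b_k^j[s]=e^{\mu}\,\frac{I+G_{t,k}}2\,a_k^j[s-1]+e^{-\mu}\,\frac{I-G_{t,k}}2\,a_k^j[s+1].$$

5. *Write.* Set $M_k^j[s]\leftarrow M_k^j[s]+X_t\big(b_{k-1}^j[s]-a_k^j[s]\big)$.

Step 5 is an LMS update that trains layer $k$ on the output of layer $k-1$. When the probes are coordinate vectors, layer $k$ holds, for each point, an embedding that has been updated at most $k-1$ times. A constraint mixes embeddings within each layer and moves them up one layer. Information never moves down. Layer $k$ can therefore take all its decisions from sketch $k$ without affecting the quantities that this sketch estimates.

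**Theorem 1** *Assume (A1)–(A3). For every $W\succeq0$, writing $W_t=X_t^\top WX_t$, Algorithm 1 satisfies*
$$
\mathbb E\sum_{t=1}^m f_t(X_t^\top\widehat W_tX_t)\le\sum_{t=1}^m f_t(W_t)+2\varepsilon\sum_{t=1}^m\operatorname{tr}W_t+\frac{8\Lambda}{\varepsilon}\operatorname{tr}W+1. \tag{4}
$$
*Let $\kappa=r\Lambda^3\varepsilon^{-8}$. Round $t$ takes $O(\kappa(\operatorname{nnz}(X_t)+r^2))$ operations and $\Delta$ subgradient evaluations. Memory and initialization time are $O(\kappa(d+r))$.*

Suppose $\operatorname{tr}W\le\tau$ with $\tau\ge1$, and $\operatorname{tr}W_t\le1$ for all $t$. Then the average regret is $O(\varepsilon)$ once $m\ge\Lambda\tau/\varepsilon^2$. The algorithm need not know $\tau$.

If $m\ge\tau\ln(d+rm)$, the choice $\varepsilon^2=\tau\ln(d+rm)/m$ gives regret $O(\sqrt{\tau m\ln(d+rm)})$. With this choice, $\kappa$ is at most a constant times $r(m/\tau)^4$.

The rest of this section proves the theorem.

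### 4.2 The Cascade as a Matrix Polynomial

Fix the matrices $G_{t,k}$ produced by a run. They are symmetric and satisfy $\|G_{t,k}\|\le1$. Let $n=\Delta d+rm$, and write a vector in $\mathbb C^n$ as
$$(z_1,\dots,z_\Delta,c_1,\dots,c_m),\qquad z_k\in\mathbb C^d,\quad c_t\in\mathbb C^r.$$
For complex $w\neq0$, define two kinds of linear maps. Each leaves the blocks not shown unchanged.
$$
\begin{aligned}
E_{t,k}&:\ (z_k,c_t)\mapsto\big(z_k+X_t(c_t-X_t^\top z_k),\ X_t^\top z_k\big),\\
U_{t,k}(w)&:\ c_t\mapsto\Big(w\,\frac{I+G_{t,k}}2+w^{-1}\,\frac{I-G_{t,k}}2\Big)c_t .
\end{aligned}
$$
Go through the pairs $(t,k)$ in lexicographic order, applying first $E_{t,k}$ and then $U_{t,k}(w)$. Call the resulting product $P(w)$. Let $F_{t,k}(w)$ be the $r\times n$ matrix that maps the initial vector to the block $c_t$ just after $E_{t,k}$. We denote the coefficients of $w^s$ by $P[s]$ and $F_{t,k}[s]$. They are real.

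Let $\Gamma^j\in\mathbb R^{n\times q}$ stack the initial values of $M_1^j[0],\dots,M_\Delta^j[0]$ and the $m$ injected matrices $b_0^j[0]$. The matrices $\Gamma^1,\dots,\Gamma^\Delta$ are independent.

**Lemma 2** *The following statements hold.*

*(a) $\|E_{t,k}\|\le1$.*

*(b) If $|w|=e^x$, then on the block $c_t$,*
$$U_{t,k}(w)^*U_{t,k}(w)\preceq\cosh(2x)I+\sinh(2x)G_{t,k}.$$

*(c) $F_{t,k}$ involves only powers $|s|\le k-1$. It depends only on the probes and on the matrices $G_{t',k'}$ with $k'<k$. The product $P$ involves only powers $|s|\le\Delta$.*

*(d) In round $t$ of Algorithm 1, $a_k^j[s]=e^{\mu s}F_{t,k}[s]\,\Gamma^j$.*

**Proof** (a) Put $a=X_t^\top z$. By (A1),
$$\|z+X_t(c-a)\|^2\le\|z\|^2+2\operatorname{Re}\,a^*(c-a)+\|c-a\|^2=\|z\|^2+\|c\|^2-\|a\|^2 .$$

(b) Diagonalize $G_{t,k}$. For an eigenvalue $g$, let $p=(1+g)/2\in[0,1]$. Convexity gives
$$|pw+(1-p)w^{-1}|^2\le pe^{2x}+(1-p)e^{-2x}=\cosh2x+g\sinh2x .$$

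(c) Only the maps $E_{t,k}$ change $z_k$. So $z_k$ is always a linear function, determined by the probes, of its initial value and of the blocks $c_t$ that entered those maps. For $k=1$, these blocks have their initial values. For $k>1$, they equal $U_{t,k-1}(w)F_{t,k-1}(w)$ applied to the initial vector. Since $F_{t,k}$ reads $X_t^\top z_k$, induction on $k$ proves the claims for $z_k$ and $F_{t,k}$. The final value of $c_t$ is given by $U_{t,\Delta}F_{t,\Delta}$, which proves the claim for $P$.

(d) Apply the maps to $\Gamma^j$, and record $e^{\mu s}$ times the coefficient of $w^s$ in each block. In these coordinates, $E_{t,k}$ is Steps 1 and 5, and $U_{t,k}$ is Step 4. By (c), no nonzero coefficient leaves the stored range. ■

### 4.3 Bounding the Comparator

Define the energy
$$
\Phi=\frac1{2\pi}\int_0^{2\pi}\|P(e^{\mu+i\theta})\|_F^2\,d\theta=\sum_s e^{2\mu s}\|P[s]\|_F^2,
$$
and put $B=\sqrt{(2\Delta+1)\Phi}$. The next lemma shows that a comparator which is well aligned with the matrices $G_{t,k}$ forces the energy to be exponentially large.

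**Lemma 3** *For every run and every $W\succeq0$,*
$$
\sum_{t,k}\langle G_{t,k},W_t\rangle\le\frac{\ln B}{\mu}\Big(\Delta\operatorname{tr}W+\sum_t\operatorname{tr}W_t\Big).
$$

**Proof** Both sides are linear in $W$, so we may take $W=uu^\top$ with $u\ne0$ real. Let
$$\psi=(u,\dots,u,X_1^\top u,\dots,X_m^\top u),\qquad\text{so that}\quad\|\psi\|^2=\Delta\operatorname{tr}W+\sum_t\operatorname{tr}W_t .$$
Every $E_{t,k}$ fixes $\psi$. So does its transpose, because Lemma 2(a) gives
$$\|E_{t,k}^\top\psi-\psi\|^2\le2\|\psi\|^2-2\psi^\top E_{t,k}\psi=0.$$
Also $U_{t,k}(1)=I$, and the derivative $U'_{t,k}(1)$ acts as $G_{t,k}$ on $c_t$ and as zero elsewhere. Consider the Laurent polynomial $\phi(w)=\psi^\top P(w)\psi/\|\psi\|^2$. The product rule gives
$$
\phi(1)=1,\qquad\phi'(1)=\frac1{\|\psi\|^2}\sum_{t,k}\langle G_{t,k},W_t\rangle .
$$
On $|w|=1$, every factor of $P(w)$ is a contraction, so $|\phi(w)|\le1$. On $|w|=e^\mu$, Lemma 2(c) and the Cauchy–Schwarz inequality give
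$$|\phi(w)|\le\sum_{|s|\le\Delta}e^{\mu s}\|P[s]\|_F\le B.$$
Hadamard's three-circles theorem now yields $\ln|\phi(e^x)|\le(x/\mu)\ln B$ for $0\le x\le\mu$. Dividing by $x$ and letting $x\downarrow0$ gives $\phi'(1)\le(\ln B)/\mu$. ■

### 4.4 Bounding the Learner

The matrix $\widehat A_{t,k}$ estimates
$$
A_{t,k}=\sigma^2\sum_se^{2\mu s}F_{t,k}[s]F_{t,k}[s]^\top=\frac{\sigma^2}{2\pi}\int_0^{2\pi}F_{t,k}(e^{\mu+i\theta})F_{t,k}(e^{\mu+i\theta})^*\,d\theta .
$$
The coefficients $F_{t,k}[s]$ and $P[s]$ are bounded uniformly over all runs. Hence $A_{t,k}$, $\widehat A_{t,k}$ and $\Phi$ are integrable.

**Lemma 4** $\ \mathbb E\|\widehat A_{t,k}-A_{t,k}\|_*\le\frac\varepsilon2\,\mathbb E\operatorname{tr}A_{t,k}$.

**Proof** We claim that, for all $t$, the polynomial $F_{t,k}$ is a function of $\Gamma^1,\dots,\Gamma^{k-1}$, and $G_{t,k}$ is a function of $\Gamma^1,\dots,\Gamma^k$. Use induction on $k$, recalling that the data are fixed by (A3). Lemma 2(c) gives the first statement from the induction hypothesis. Lemma 2(d) with $j=k$ then gives the second.

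Condition on $\Gamma^1,\dots,\Gamma^{k-1}$ and drop the indices $t,k$. Then $F$ and $A$ are fixed, while $\Gamma^k$ keeps its Gaussian distribution. Let $F_\alpha[s]$ be row $\alpha$ of $F[s]$. The entry $\widehat A_{\alpha\beta}$ is an average of $q$ independent copies of $g^\top Qg$, where $g$ is standard Gaussian and
$$Q=\sigma^2\sum_se^{2\mu s}F_\alpha[s]^\top F_\beta[s].$$
Its mean is $\operatorname{tr}Q=A_{\alpha\beta}$, and its variance is at most $2\|Q\|_F^2/q$. The triangle and Cauchy–Schwarz inequalities give $\|Q\|_F^2\le A_{\alpha\alpha}A_{\beta\beta}$.

Summing over entries, the conditional expectation of $\|\widehat A-A\|_F^2$ is at most $2(\operatorname{tr}A)^2/q$. The lemma follows from $\|\cdot\|_*\le\sqrt r\,\|\cdot\|_F$ and $\sqrt{2r/q}\le\varepsilon/2$. ■

**Lemma 5** *Let $Y=\mathbb E\sum_{t,k}\langle H_{t,k},\widehat A_{t,k}\rangle$. Then $Y\le\Delta$ and $\mathbb E\ln B\le\Lambda$.*

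**Proof** Fix $w$ with $|w|=e^\mu$, and follow the squared Frobenius norm of the partial products that form $P(w)$. It starts at $n$, and no map $E_{t,k}$ increases it. By Lemma 2(b), the map $U_{t,k}(w)$ increases it by at most
$$\sinh(2\mu)\operatorname{tr}\big[(\tanh(\mu)I+G_{t,k})\,F_{t,k}(w)F_{t,k}(w)^*\big].$$
Here we used $\cosh2\mu-1=\sinh2\mu\,\tanh\mu$. Average over the circle and use $\sigma^2n\le\mu\Delta$ to obtain
$$
\sigma^2\Phi\le\mu\Delta+\sinh(2\mu)\sum_{t,k}\langle\tanh(\mu)I+G_{t,k},A_{t,k}\rangle .
$$
Since $\tanh\mu\le\varepsilon/4$ and $\|H_{t,k}\|\le1$, each summand is at most
$$
-\frac\varepsilon4\operatorname{tr}A_{t,k}+\frac12\|\widehat A_{t,k}-A_{t,k}\|_*-\frac12\langle H_{t,k},\widehat A_{t,k}\rangle .
$$
By Lemma 4, the sum of the first two terms has nonpositive expectation. Therefore
$$
0\le\sigma^2\,\mathbb E\Phi\le\mu\Delta-\tfrac12\sinh(2\mu)\,Y. \tag{5}
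$$
As $\sinh2\mu\ge2\mu$, this proves $Y\le\Delta$.

By (A2), $-\langle H_{t,k},\widehat A_{t,k}\rangle\le f_t(0)-f_t(\widehat A_{t,k})\le1$, so $-Y\le m\Delta$. Since $\sinh2\mu\le4\mu$, inequality (5) gives $\mathbb E\Phi\le3m\Delta(d+rm)$. Thus $\mathbb EB^2\le(3\Delta(d+rm))^2$. Finally, $\Delta\le9\Lambda/\varepsilon^2$ implies
$$3\Delta(d+rm)\le\Lambda e^{\Lambda/2}\le e^\Lambda.$$
Jensen's inequality gives $\mathbb E\ln B\le\Lambda$. ■

### 4.5 Proof of Theorem 1

Let $V=\sum_t\operatorname{tr}W_t$. By convexity and the identity $-H_{t,k}=2G_{t,k}+\varepsilon I$,
$$
\begin{aligned}
\Delta\sum_t\big(f_t(X_t^\top\widehat W_tX_t)-f_t(W_t)\big)
&\le\sum_{t,k}\langle H_{t,k},\widehat A_{t,k}-W_t\rangle\\
&=\sum_{t,k}\langle H_{t,k},\widehat A_{t,k}\rangle+2\sum_{t,k}\langle G_{t,k},W_t\rangle+\varepsilon\Delta V .
\end{aligned}
$$
Take expectations, apply Lemmas 3 and 5, and divide by $\Delta$. The expected regret is at most
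$$1+\frac{8\Lambda}{\varepsilon}\Big(\operatorname{tr}W+\frac V\Delta\Big)+\varepsilon V .$$
This gives (4), because $8\Lambda/(\varepsilon\Delta)\le\varepsilon$.

There are $O(\Delta^3q)=O(\kappa)$ stored columns. For each column, reading and writing cost $O(\operatorname{nnz}(X_t)+r)$, and the other steps cost $O(r^2)$. The time and memory bounds follow. ■

## 5. Implementation with a Graph Laplacian

Let $L=D-S$ be the Laplacian of a connected graph on $N\ge2$ points with nonnegative weights $S$. Its *resistance diameter* $R$ is the least number such that
$$(z_a-z_b)^2\le R\,z^\top Lz\qquad\text{for all } z,a,b. \tag{6}$$
The usual features for this regularizer are columns of a square root of the pseudoinverse of $L$, which are dense. We replace them by sparse ones.

### 5.1 Features from a Tree

Take any tree on the $N$ points, not necessarily a subgraph, with root $o$, parent map $\pi$, and depth at most $h$. Let $x_i\in\mathbb R^N$ be the indicator of the vertices on the path from $i$ to $o$, divided by $\sqrt{h+1}$.

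Given a kernel $K_{ij}=v_i^\top v_j$, put $u_o=v_o$ and $u_a=v_a-v_{\pi(a)}$ for $a\ne o$. Define $W_{ab}=(h+1)u_a^\top u_b$. Then $W\succeq0$, and telescoping gives
$$
x_i^\top Wx_j=K_{ij},\qquad\operatorname{tr}W=(h+1)\Big(K_{oo}+\sum_{a\ne o}\|v_a-v_{\pi(a)}\|^2\Big). \tag{7}
$$

### 5.2 Building a Shallow Tree

For a vertex set $Z$, let $L_Z$ be the Schur complement of $L$ onto $Z$. Thus $z^\top L_Zz$ is the minimum of $\bar z^\top L\bar z$ over all extensions $\bar z$ of $z$.

We use the following result of Durfee et al. (2017). In time $O(\operatorname{nnz}(L)\operatorname{polylog}(N/\delta))$, one can compute a Laplacian $\widetilde L$ on $Z$ such that $\frac12L_Z\preceq\widetilde L\preceq\frac32L_Z$ with probability at least $1-\delta$.

**Lemma 6** *For any root $o$, one can sample, in time $O(\operatorname{nnz}(L)\operatorname{polylog}N)$, a tree of depth $O(\log N)$ such that every kernel $K_{ij}=v_i^\top v_j$ satisfies*
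$$\mathbb E\sum_{a\ne o}\|v_a-v_{\pi(a)}\|^2=O(\log N)\,R\operatorname{tr}(LK).$$

**Proof** Start with $Z$ equal to the whole vertex set. Perform $p=\lceil\log_{4/3}N\rceil$ phases, stopping early if $Z=\{o\}$. Each phase has three steps.

1. Compute $\widetilde L$ on $Z$ with $\delta=1/(pN)$.
2. Each $a\in Z\setminus\{o\}$ picks a neighbor $\nu(a)$ with probability proportional to the edge weights of $\widetilde L$. If it has no neighbor, it picks $o$. It also flips a fair coin. The root counts as heads.
3. If $a$ shows tails and $\nu(a)$ shows heads, set $\pi(a)=\nu(a)$ and remove $a$ from $Z$.

At the end, attach any remaining vertices to $o$. A parent always outlasts its child, so the depth is at most $p+1$.

Let $\Theta=R\operatorname{tr}(LK)$. By (6), any tree edge costs at most $\Theta$.

Consider a phase in which the computation of $\widetilde L$ succeeds. Every extension of the coordinate vector $e_a$ is one at $a$ and zero at $o$. So (6) gives $(L_Z)_{aa}\ge1/R$, and hence $\widetilde L_{aa}\ge1/(2R)$. Writing $K_Z$ for the restriction of $K$ to $Z$, the expected cost of this phase is at most
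$$
\sum_{a\in Z\setminus\{o\}}\ \sum_{b\in Z\setminus\{a\}}\frac{-\widetilde L_{ab}}{\widetilde L_{aa}}\|v_a-v_b\|^2\le4R\operatorname{tr}(\widetilde LK_Z)\le6R\operatorname{tr}(L_ZK_Z)\le6\Theta .
$$
In every phase, each non-root vertex is removed with probability at least $1/4$. The edges attached at the end therefore cost at most $N(3/4)^p\Theta\le\Theta$ in expectation.

Some computation of $\widetilde L$ fails with probability at most $1/N$, and any tree costs at most $N\Theta$. The total expectation is at most $(6p+2)\Theta$. ■

### 5.3 The Guarantee for NPKL

Fix a root $o$ and define $\mathcal D(K)=K_{oo}+R\operatorname{tr}(LK)$.

**Theorem 7** *Let $\ell:\mathbb R\to[0,\infty)$ be convex and 1-Lipschitz with $\ell(0)\le1$, and let $0<\varepsilon\le1$. There is an online algorithm that maintains factored PSD kernels $\widehat K^{(t)}$ such that, for every fixed sequence of $m$ constraints and every $K\succeq0$,*
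$$
\mathbb E\sum_t\ell\big(y_t\widehat K^{(t)}_{i_tj_t}\big)\le\sum_t\ell(y_tK_{i_tj_t})+\varepsilon\sum_t(K_{i_ti_t}+K_{j_tj_t})+O\Big(\frac{\Lambda\log^2N}{\varepsilon}\Big)\mathcal D(K)+1,
$$
*where $\Lambda=O(\log(Nm/\varepsilon))$. Each constraint takes $O(\varepsilon^{-8}\Lambda^3\log N)$ operations. Preprocessing takes $O(\operatorname{nnz}(L)\operatorname{polylog}N+N\varepsilon^{-8}\Lambda^3)$ operations.*

**Proof** Sample the tree of Lemma 6 and run Algorithm 1 on the probes (2) formed from its features. Set $\widehat K^{(t)}_{ij}=x_i^\top\widehat W_tx_j$. Conditionally on the tree, apply Theorem 1 to the matrix $W$ in (7). Then average over the tree. ■

Apart from the diagonal terms and the additive constant, the right side is a multiple of objective (1) for a suitable $C$.

Zhuang et al. (2011) use the normalized Laplacian $\bar L=D^{-1/2}LD^{-1/2}$. To cover it, choose a root of maximum degree $D_{\max}$ and multiply $x_i$ by $\sqrt{D_{ii}/D_{\max}}$. Applying (7) to $D_{\max}D^{-1/2}KD^{-1/2}$ proves Theorem 7 with $\mathcal D(K)=K_{oo}+D_{\max}R\operatorname{tr}(\bar LK)$.

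## 6. Applications of CascadeNPKL

### 6.1 Random Constraints and Other Losses

Suppose the constraints are independent draws from any distribution. Run the algorithm of Theorem 7 and return $\widehat K^{(t)}$ for a uniformly random $t$. Since $\widehat K^{(t)}$ is independent of constraint $t$, its expected risk exceeds that of any $K$ with diagonal at most one by at most
$$2\varepsilon+O\Big(\frac{\Lambda\log^2N}{\varepsilon m}\Big)\mathcal D(K)+\frac1m.$$
Thus one pass over $(1+\mathcal D(K))/\varepsilon^2$ constraints, up to logarithmic factors, gives excess risk $O(\varepsilon)$.

Now let $\ell$ be any convex 1-Lipschitz loss on $[-1,1]$, and let $\bar p$ denote $p$ clipped to that interval. The function
$$p\mapsto\ell(\bar p)+|p-\bar p|-\min_{[-1,1]}\ell$$
satisfies the hypotheses of Theorem 7. Clipped predictions therefore obey the same regret bound for $\ell$, against kernels with diagonal at most one. After scaling by at most two, this covers the linear, hinge, square hinge and square losses of SimpleNPKL.

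### 6.2 Mistake Bounds

When the constraints are nearly separable, the term $\varepsilon m$ should disappear. Training only on mistakes would violate (A3). We use a form of boosting by majority instead (Freund, 1995; Beygelzimer et al., 2015).

**Theorem 8** *Let $\gamma>0$ and $\gamma+|\theta|\le1$. Consider a fixed sequence of $m\ge2$ constraints on features of norm at most one, each feature having at most $\rho\ge1$ nonzeros. There is an algorithm that uses $O(\rho\,\gamma^{-8}\Lambda^3\log m)$ operations per constraint, where $\Lambda=O(\log(dm/\gamma))$, and has the following property. For every $W\succeq0$ whose kernel $K_{ij}=x_i^\top Wx_j$ has diagonal at most one, the expected number of wrongly predicted labels is*
$$
O\Big(\Big(\mathcal L+\frac{\Lambda\operatorname{tr}W}{\gamma^2}+\frac1\gamma\Big)\log m\Big),\qquad\text{where }\ \mathcal L=\sum_t\Big(1-\frac{y_t(K_{i_tj_t}-\theta)}\gamma\Big)_+ .
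$$

**Proof** Run $J=2\lceil\log_2m\rceil+1$ independent copies of Algorithm 1 with $\varepsilon=\gamma/14$. Use the probes in (2) and the losses
$$f_t(A)=\big(\gamma-y_t(2A_{12}-\theta)\big)_+.$$
Each copy votes for the sign of $2A_{12}-\theta$, where $A$ is its prediction. Voting does not change its state. We output the majority vote.

After seeing $y_t$, set $\omega_t^0=1/m$ and process the copies $l=1,\dots,J$ in order.

- If $\omega_t^{l-1}\ge1$, set $\omega_t^l=\omega_t^{l-1}$ and skip copy $l$.
- Otherwise, train copy $l$ on this round with probability $\omega_t^{l-1}$. Set $\omega_t^l=4\omega_t^{l-1}$ if its vote was wrong, and $\omega_t^l=\omega_t^{l-1}/2$ if it was right.

Suppose the majority is wrong. Either the weight reached one and stayed fixed from then on, or $\omega_t^J\ge2^{J/2}/m\ge1$. So the number of mistakes is at most $\sum_t\omega_t^J$.

Let $n_l$ count the training rounds of copy $l$, and let $e_l$ count its wrong votes in those rounds. The uniform random number that decides whether to train is independent of the current vote and weight. Hence
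$$\mathbb E\sum_t(\omega_t^l-\omega_t^{l-1})=\mathbb E\big(\tfrac72e_l-\tfrac12n_l\big).$$

The training sequence of copy $l$ is determined by the data, the earlier copies, and the sampling variables. It is independent of the Gaussians of copy $l$, so Theorem 1 applies conditionally. A wrong vote has loss at least $\gamma$, and $\operatorname{tr}W_t\le1$. Therefore
$$\mathbb Ee_l\le\tfrac17\,\mathbb En_l+\mathcal L+112\,\Lambda\operatorname{tr}W/\gamma^2+1/\gamma .$$
Substituting this into the previous identity cancels the terms in $n_l$. Sum over $l$ and use $\sum_t\omega_t^0=1$. ■

### 6.3 Similarity Prediction on Graphs

Partition a connected unweighted graph into any number of classes. Let $\varphi$ be the sum of the effective resistances of the edges between classes. Equivalently, $\varphi$ is the expected number of such edges in a uniformly random spanning tree. Gentile et al. (2013) show that mistake bounds must grow at least linearly in $\varphi$ in the worst case.

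**Corollary 9** *Consider a fixed sequence of $m\ge2$ constraints, of which at most $\eta$ disagree with the partition. Given a uniformly random spanning tree, one can predict the labels with $O(\log^5(Nm))$ operations per constraint and*
$$O\big((1+\varphi)\log^4(Nm)+\eta\log m\big)$$
*expected mistakes. Initialization takes $O(N\log^4(Nm))$ operations.*

**Proof** We linearize the tree as in Herbster et al. (2008) and Gentile et al. (2013). Number the vertices $0,\dots,N-1$ in depth-first order. The traversal crosses each edge at most twice, so the expected number of consecutive pairs in different classes is at most $2\varphi$.

Define a new tree by letting $\pi(a)$ be $a$ with its lowest nonzero bit cleared. Its depth is at most $\lceil\log_2N\rceil$. For each position of that bit, the intervals $[\pi(a),a]$ are disjoint. Hence the new tree has $O(\varphi\log N)$ edges between classes in expectation.

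Let $v_i$ be the indicator vector of the class of $i$. By (7), $\mathbb E\operatorname{tr}W=O((1+\varphi)\log^2N)$. Apply Theorem 8 with $\gamma=\theta=1/2$, for which $\mathcal L\le2\eta$. ■

### 6.4 Embedding and Matrix Prediction

Theorem 1 also covers the types of constraints used in the embedding problems of Zhuang et al. (2011).

- For a target squared distance $\delta_{ij}\in[0,4]$, take $X=(x_i-x_j)/2$ and $f(A)=|A-\delta_{ij}/4|$.
- To ask that $j$ be closer to $i$ than $k$ is, take $X=[x_i-x_j,\ x_i-x_k]/\sqrt8$ and $f(A)=(\gamma+A_{11}-A_{22})_+$, with $0<\gamma\le1$.

Hazan et al. (2012) consider comparators $W^+-W^-$, where $W^\pm\succeq0$ have diagonal at most $\beta$ and total trace at most $\tau$. To predict an off-diagonal entry $(i,j)$, take $W=\operatorname{diag}(W^+,W^-)$ and probe coordinates $i$ and $j$ in both blocks. Predict $A_{12}-A_{34}$, clipped as in Section 6.1.

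For convex 1-Lipschitz losses and comparator entries in $[-1,1]$, the regret is at most $8\varepsilon\beta m+8\Lambda\tau/\varepsilon+1$. Each round costs $O(\varepsilon^{-8}\Lambda^3)$ operations. On fixed sequences, tuning $\varepsilon$ recovers their regret bounds for online max-cut and online gambling up to logarithmic factors.

## 7. Lower Bounds

The first bound uses the standard random-label argument.

**Proposition 10** *Let $k$ divide $m$. For every online algorithm, there is a fixed sequence of $m$ pairwise constraints with coordinate features on which its expected hinge-loss regret is at least $\sqrt{km/2}$. The comparator has unit diagonal and trace $k+1$.*

**Proof** Use the points $0,\dots,k$. Present each pair $(0,i)$ exactly $m/k$ times, with independent uniform labels. Every prediction has expected loss at least one.

Let $s_i$ be the sum of the labels of pair $(0,i)$. Put $u_0=1$, and let $u_i\in\{\pm1\}$ be the sign of $s_i$. The kernel $uu^\top$ has total loss $m-\sum_i|s_i|$. Khintchine's inequality gives $\mathbb E|s_i|\ge\sqrt{m/(2k)}$. Some fixed labeling attains at least the average regret. ■

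On the star with center $0$, this comparator has $\mathcal D(K)\le1+8k$. So Theorem 7 is also tight up to logarithmic factors in the worst case over graphs.

The online matrix-vector (OMv) conjecture concerns multiplying a Boolean $p\times p$ matrix by $p$ vectors that arrive one at a time. It asserts that this cannot be done with bounded error in time $O(p^{3-\delta})$ for any $\delta>0$. Henzinger et al. (2015) show that it implies the same lower bound for deciding whether $u^\top Mv\ne0$ for $p$ online pairs of Boolean vectors, even after polynomial preprocessing of $M$.

**Proposition 11** *Let $r=2$ and $0\le c<1/2$. Suppose an algorithm satisfies (4), possibly with $\Lambda$ replaced by a fixed power of $\Lambda$. Suppose its total time is polynomial in $d$, $m$ and $1/\varepsilon$, and each prediction takes time $\operatorname{nnz}(X_t)\,\varepsilon^{-c}\Lambda^{O(1)}$. Then the OMv conjecture fails in the same model of computation.*

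**Proof** Given $M$, let $d=2p$ and
$$W=I+\frac1p\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}\succeq0.$$
For uniform $g,h\in\{\pm1\}^p$, use the probe with columns $(g,0)/\sqrt p$ and $(0,h)/\sqrt p$, and the loss
$$f(A)=\big|A_{12}-g^\top Mh/p^2\big|.$$
Then $W$ has zero loss, $\operatorname{tr}W=2p$, and $\operatorname{tr}W_t=2$.

In preprocessing, train on independent examples with $\varepsilon=10^{-3}p^{-2}$ and $m=p^6$, and stop before a uniformly random round. By (4), for large $p$ the expected loss on a fresh example is at most $5\varepsilon$. By Markov's inequality, rounding recovers the integer $g^\top Mh$ with probability at least $0.99$.

Given a query $(u,v)$, draw fresh $g,h$. Obtain $g'$ and $h'$ by flipping their signs on the supports of $u$ and $v$, respectively. Each of the four pairs in $\{g,g'\}\times\{h,h'\}$ is uniform. Four predictions, with the state restored after each, therefore recover
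$$(g-g')^\top M(h-h')$$
with probability at least $0.96$.

This quantity is zero if $u^\top Mv=0$. Otherwise it is a nonzero bilinear form in independent signs, so it is nonzero with probability at least $1/4$. Using $O(\log p)$ independently trained copies distinguishes the two cases on all $p$ queries with high probability. The total query time is $p^{2+2c}\operatorname{polylog}p$, which is $O(p^{3-\delta})$ for some $\delta>0$. ■

## 8. Conclusion

At any fixed accuracy, and on constraint sequences fixed in advance, a PSD kernel can be learned from a near-optimal number of constraints in time nearly proportional to the size of the input. The result holds for arbitrary bounded features and for the Laplacian of any connected graph. It rests on a cascade of LMS filters, which bounds the depth of the dependence between updates.

Two questions remain open. The exponent of $1/\varepsilon$ in the running time is at most $8$ and, under the OMv conjecture, at least $1/2$. Our proof also uses (A3) in an essential way, and we do not know whether similar time bounds are possible when constraints are chosen in response to the learned kernel.
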